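# Superexponential overshoot of adaptive robust stabilization of minimum phase SISO plants with a small stability margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least overshoot attainable in adaptive stabilization of a discrete-time minimum phase plant under bounded disturbance and coprime factor perturbations. The plant has order $n$, and the memory of the perturbations is at least $n$. The numerator is known up to $\beta\le1/2$ in the $\ell_1$ norm, and the robust stability condition for the known plant holds with margin $\varepsilon$. Let the a priori set be a specified product of two simplices, let $n$ be large, and let $n^{-c}\le\varepsilon\le c\beta$, where $c$ is a small absolute constant. Then every causal feedback admits an output peak of at least $\exp\big(n^{c(\beta/\varepsilon)^2\ln n}\big)$, whereas the controller for the known plant keeps the output within $1/\varepsilon$. The bound is sharp up to the constant in the top exponent. If instead a fixed $\varepsilon$ exceeds a large multiple of $\beta$, a peak polynomial in $n$ is attainable. We also show that, under the exponential time hypothesis, the best unfalsified value of the control criterion over a general a priori polytope cannot be approximated within a factor below $1.08$ in polynomial time.

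## 1. Introduction

In the $\ell_1$ theory of robust control [2], a known minimum phase plant with the cancelling controller $G^\xi$ is robustly stable if
$$\delta^y+\delta^u\|G^\xi\|<1. \tag{1}$$
Here $\xi$ is the vector of plant coefficients, and $\delta^y,\delta^u$ are the gains of the coprime factor perturbations. Sokolov showed that adaptive control can approach the steady-state performance of this controller although the parameters are not identifiable [3]. That solution requires nonconvex optimization on-line.

In [1] he reduced the computation to linear programming by treating the left-hand side of (1) as a single gain of an output perturbation. A related change of parameters is used in [4]. Theorem 2 of [1] has two statements, both of which assume that a saturation in the controller is active only finitely often. The first covers the smaller region where (1) holds with $\|G^\xi\|$ replaced by its maximum over the a priori set. The second covers the whole region (1), up to a prescribed margin, under a further assumption on the closed-loop signals. Neither bounds the transient. We ask how good a transient bound can be added to these results if any feedback at all is allowed.

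The known lower bounds on transients in linear adaptive control concern scalar plants or are exponential in the dimension. Megretski and Rantzer [5] bounded the optimal $\ell_2$ gain of a scalar plant. Ho [6] found the exact minimax peak of a scalar plant without unmodelled dynamics, within the framework of [7]. Chen and Hazan [8] proved a regret bound $2^{\Omega(d)}$ in dimension $d$. Chen, Ghai, Hazan and Megretski [9] attained an $\ell_2$ gain of nearly this order for fully actuated plants with unmodelled dynamics. They point out that the general scheme of Cusumano and Poolla [10] gives only a doubly exponential bound, and they leave partial observation and misspecified inputs open. The exponential sample complexity of $\ell_1$ identification [11] does not settle the matter, since stabilization need not identify the plant. To our knowledge, no published lower bound for linear plants and arbitrary feedback grows faster than $\exp(\mathrm{poly}(n))$.

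The contributions are the following. The first two use Assumptions A1–A3 below.

1. On a product of two simplices, for large $n$ and $n^{-c}\le\varepsilon\le c\beta$, the minimax peak $\Gamma$ satisfies
$$c(\beta/\varepsilon)^2\ln^2n\;\le\;\ln\ln\Gamma\;\le\;C(\beta/\varepsilon)^2\ln^2n .$$
The lower bound is the main result. It holds for all causal feedbacks, including nonlinear, time-varying and probing ones, even when all the gains are known.

2. If $\varepsilon\ge C\beta$, or if only the smaller region of [1] is to be stabilized, then $\Gamma\le n^{C/\varepsilon^5}$. So the peak changes from polynomial to superexponential when the margin falls to the order of the numerator uncertainty.

3. Under the exponential time hypothesis, the nonconvex estimation problem of [1] cannot be solved within a factor below $1.08$ in time $\ell^{o(\log\ell)}$, where $\ell$ is the input length.

Section 2 states the problem. Section 3 constructs a family of plants, and Section 4 uses it to prove the lower bound. Section 5 proves sharpness, and Section 6 treats optimal estimation.

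*Notation:*

- $\lambda$ is the backward shift, $(\lambda x)_t=x_{t-1}$.
- $|x_s^t|=\max_{s\le j\le t}|x_j|$.
- $\|\cdot\|$ is the $\ell_1$ norm of a vector or of the coefficients of a power series in $\lambda$.
- $c$ and $C$ denote positive absolute constants, which may differ from place to place.

## 2. Problem statement

### 2.1. System description

The plant is
$$a(\lambda)y_{t+1}=b(\lambda)u_t+v_{t+1},\qquad t\ge0, \tag{2}$$
where $a=1+a_1\lambda+\dots+a_n\lambda^n$, $b=b_1+\dots+b_n\lambda^{n-1}$ and $n\ge2$. The initial data are $y_t=0$ for $t\le0$ and $u_t=0$ for $t<0$. Put
$$\xi=(a_1,\dots,a_n,b_1,\dots,b_n)^T,\qquad \tilde a=(a-1)/\lambda,\qquad G^\xi=\tilde a/b,$$
$$\varphi_t=(-y_t,\dots,-y_{t-n+1},u_t,\dots,u_{t-n+1})^T .$$
Then (2) reads $y_{t+1}=\xi^T\varphi_t+v_{t+1}$. We identify $\xi$ with the pair $(\tilde a,b)$.

**Assumption A1.** The vector $\xi$ lies in a known polytope $\Xi$ on which $\|\tilde a\|\le2$ and $\|b-1\|\le\beta$, where $0<\beta\le1/2$.

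Thus all models in $\Xi$ are minimum phase, with $\|1/b\|\le2$, $\|G^\xi\|\le4$ and $\|\xi\|\le4$.

**Assumption A2.** For a known memory $\mu\ge n$,
$$|v_t|\le\delta^w+\delta^yp^y_t+\delta^up^u_t,\qquad p^y_t=|y_{t-\mu}^{t-1}|,\quad p^u_t=|u_{t-\mu}^{t-1}|. \tag{3}$$

By [1, Proposition 1], inequality (3) holds exactly when $v$ is the sum of a disturbance bounded by $\delta^w$ and perturbations of $y$ and $u$ with gains $\delta^y,\delta^u$ and memory $\mu$.

**Assumption A3.** The vector $\theta=(\xi,\delta^w,\delta^y,\delta^u)$ is unknown. The gains are nonnegative, $\delta^w\le1$, $\delta^u\le1$, and
$$\delta^y+\delta^u\|G^\xi\|\le1-\varepsilon \tag{4}$$
for a known $\varepsilon\in(0,1/2]$.

Inequality (4) is Assumption A4 of [1] with $\bar\delta=1-\varepsilon$.

### 2.2. The plant with known parameters

The controller $u=G^\xi y$ gives $y=v$. Induction on $t$ in (3) then yields
$$\sup_t|y_t|\le J(\theta):=\frac{\delta^w}{1-\delta^y-\delta^u\|G^\xi\|}\le\frac1\varepsilon .$$
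The function $J$ is the control criterion of [1].

### 2.3. Problem formulation

A *feedback* is any sequence of maps $u_t=U_t(y_0,\dots,y_t,u_0,\dots,u_{t-1})$. The problem is to estimate the minimax peak
$$\Gamma=\inf_{\text{feedbacks}}\ \sup_{\theta,\,v}\ \sup_t|y_t|,$$
where $\theta$ and $v$ satisfy A1–A3. The lower bound is proved for the product of two simplices
$$\Xi_{n,\beta}=\Big\{\xi\ \Big|\ a_i\ge0,\ \sum_ia_i\le\tfrac18,\quad b_1=1,\ b_i\ge0,\ \sum_{i\ge2}b_i\le\beta\Big\}.$$
Every nominal model in this set is even open-loop stable.

## 3. Plants that are hard to distinguish

The idea is as follows. The disturbance writes a fixed pattern into the output. Different plants call for different control responses to it, and the feedback must commit to one response without learning which is right. After a delay, the numerator returns the error to the output. At a suitable instant this error has the same sign for almost all plants, so the disturbance can exploit it while revealing almost nothing.

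The first proposition lets a short impulse response carry many bits. It is a form of a known property of random sign polytopes [12] and of classical random access codes [13]. A proof is included for completeness.

**Proposition 1.** *Let $K\ge1$ and $0<\eta\le1/3$. There are $M\le\eta^{-2}e^{9\eta^2K}K\ln(3/\eta)+1$ vectors in $\{\pm1\}^K$ whose convex hull contains $[-\eta,\eta]^K$.*

*Proof.* Fix $z$ with $\|z\|=1$, and consider the event $E=\{A^Tz\ge2\eta\}$ for a random $A\in\{\pm1\}^K$. Under the product distribution with means $3\eta\operatorname{sign}z_i$, the variable $A^Tz$ is at most $1$ and has mean $3\eta$. Hence $E$ has probability at least $\eta$.

The density of this distribution with respect to the uniform one has second moment at most $(1+9\eta^2)^K$. By the Cauchy–Schwarz inequality, the uniform probability of $E$ is at least $\eta^2e^{-9\eta^2K}$.

Take an $\eta$-net of the $\ell_1$ unit sphere with at most $(3/\eta)^K$ points, and draw $M>\eta^{-2}e^{9\eta^2K}K\ln(3/\eta)$ independent uniform vectors. By the union bound, with positive probability $\max_AA^Tz\ge2\eta$ at every net point. Then $\max_AA^Tz\ge\eta\|z\|$ for all $z$. Comparing support functions gives the inclusion. ∎

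Let $k\ge4$ and $\mathcal X=(\mathbb F_2^k)^K$. The plants will be indexed by $X=(X_1,\dots,X_K)\in\mathcal X$. Put $N=K2^k$ and $L=96N^2$.

Number the pairs $(i,\alpha)\in\{1,\dots,K\}\times\mathbb F_2^k$ by $s=s(i,\alpha)\in\{0,\dots,N-1\}$. The numbers with the same $i$ form a *group*. Let $\chi^X(s(i,\alpha))$ be $1$ if $X_i=\alpha$ and $0$ otherwise.

Write the integers in $[0,L)$ as
$$[d,i,j]=16N^2d+4Ni+j,\qquad 0\le d<6,\quad 0\le i,j<4N.$$
For $0\le s,s'<N$, call the positions $[2,N+s,N+s']$ and $[3,N+s,N+s']$ *active*. Define $h^X\in\{0,1\}^L$ to be $\chi^X(s)$ at the first of these, $\chi^X(s')$ at the second, and zero at all inactive positions. Up to scale, $h^X$ will be the correct control response for plant $X$.

**Proposition 2.** *There are probability vectors $m^X$ on $\{0,\dots,L-1\}$ with the following property. For every $h\in[0,1]^L$ that vanishes at the inactive positions, there are a shift $\tau\in\{0,\dots,L-1\}$ and a sign $\sigma$ such that*
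$$\sigma\sum_jm^X_j\,(h^X_{j+\tau}-h_{j+\tau})\ge\frac1{24} \tag{5}$$
*for all $X$ outside a fraction $2^{-kK/4}$ of $\mathcal X$. Here $j+\tau<L$ whenever $m_j^X>0$.*

*Proof.* Let $m$ be uniform on the $4N$ positions $[0,N,j]$ and $[1,j,N]$, $0\le j<2N$. Write $s_i=s(i,X_i)$. Define $m^X$ as the mixture of $m$, with weight $1/2$, and the $K$ translates of $m$ by $[2,s_i,s_i]$, with weight $1/(2K)$ each. We use only the shifts $0$ and $[2,s,s']$. No carries occur in these additions, so all indices stay below $L$.

Let $h'(s)$ be the mean of $h_{[2,N+s,N+s']}$ over $s'$. Let $h''(s')$ be the mean of $h_{[3,N+s,N+s']}$ over $s$. At the shift $[2,s,s']$ only the component $m$ meets active positions, and at the shift $0$ only its translates do. Therefore
$$\sum_jm_j^Xh_{j+[2,s,s']}=\frac{h'(s)+h''(s')}8,\qquad \sum_jm^X_jh_j=\frac1{8K}\sum_{i=1}^K\big(h'(s_i)+h''(s_i)\big).$$
For the vector $h^X$, both $h'$ and $h''$ equal $\chi^X$.

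Suppose that $h'(s)+h''(s')\ge4/3$ for two distinct members $s,s'$ of one group. Since $\chi^X(s)+\chi^X(s')\le1$, inequality (5) holds for all $X$ with $\tau=[2,s,s']$ and $\sigma=-1$.

Otherwise call $s$ *marked* if $h'(s)+h''(s)\ge4/3$. Each group has at most one marked member, because two would give a cross sum of at least $4/3$. So the fraction of $X$ with more than $K/2$ marked $s_i$ is at most $2^K2^{-kK/2}\le2^{-kK/4}$. For every other $X$, the mean of $h'(s_i)+h''(s_i)$ is at most $5/3$, while the corresponding mean for $h^X$ is $2$. This gives (5) with $\tau=0$ and $\sigma=1$. ∎

We now realize the vectors $h^X$ as responses to one pattern. Index by $j=0,\dots,2^kM-1$ the pairs $(\zeta,A)$, where $\zeta\in\mathbb F_2^k$ and $A$ is one of the vectors of Proposition 1. By that proposition, there is a probability vector $q^X$ on these pairs under which $\zeta$ is uniform and
$$\mathbb E[A_i\mid\zeta]=\eta(-1)^{X_i\cdot\zeta}.$$
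Orthogonality of characters gives $\mathbb E[(-1)^{\alpha\cdot\zeta}A_i]=\eta\chi^X(s(i,\alpha))$. Hence there are numbers $S_{ji}\in\{0,\pm1\}$, independent of $X$, such that
$$\sum_jq^X_jS_{ji}=\eta h^X_i,\qquad 0\le i<L. \tag{6}$$

Put $W=2^kML$ and $\gamma=1/16$, and define
$$Q_X=\sum_jq_j^X\lambda^{4W-jL},\qquad P_X=\sum_im^X_i\lambda^{6W-i},$$
$$b_X=1+\beta P_X,\qquad a_X=1+\gamma\lambda\,b_XQ_X. \tag{7}$$
The delays in $Q_X$ lie in $(3W,4W]$, and those in $P_X$ lie in $(5W,6W]$. If $n>10W$, the plant (7) belongs to $\Xi_{n,\beta}$. Its cancelling controller is $\gamma Q_X$, of norm $\gamma$.

## 4. Lower bound for arbitrary feedback

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $\Xi=\Xi_{n,\beta}$, $\beta\le1/2$, $\mu\ge n\ge n_0$ and $n^{-c}\le\varepsilon\le c\beta$. Then*
$$\Gamma\ge\exp\exp\big(c(\beta/\varepsilon)^2\ln^2n\big). \tag{8}$$
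*The bound holds even if the feedback is told that $\delta^w=1$, $\delta^u=1/8$ and $\delta^y=1-\varepsilon-1/128$.*

*Proof.* Since $\Xi_{n,\beta/80}\subset\Xi_{n,\beta}$, we may assume $\beta\le1/160$ at the cost of decreasing $c$. With the stated gains, $\delta^y+\delta^u\gamma=1-\varepsilon$, so all the plants (7) satisfy A3.

*Step 1: parameters.* Put
$$\eta=73728\,\varepsilon/\beta,\qquad k=\lfloor c_1\log_2n\rfloor,\qquad K=\lceil k/\eta^2\rceil,$$
$$\nu=\lceil\log_2(1/\varepsilon)\rceil+1,\qquad H=\lfloor n/2\rfloor .$$
Given $c_1$, for small $c$ and large $n$ we have $2^{-k}\le\varepsilon\le\eta\le1/3$. Then $K,M,L,W,\nu$ are all at most $2^{Ck}$, with $C$ independent of $c_1$. Fix $c_1$ so small that
$$10W\nu(\nu+3)\le H. \tag{9}$$

Fix a feedback. We choose the outputs one at a time and maintain a decreasing set of *surviving* indices $X$, initially all of $\mathcal X$. The trajectory will satisfy (2) and (3) for every surviving plant. For plant $X$, equation (2) is
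$$y_{t+1}=u_t-f^X_t+v_{t+1},\qquad f^X=\gamma Q_Xy-\beta P_Xz^X,\qquad z^X=u-\gamma Q_Xy. \tag{10}$$

*Step 2: rounds.* Time is divided into rounds, the first starting at time $0$. For a round starting at $t_0$, after $u_{t_0}$ has been chosen, put
$$V=1+\delta^y|y^{t_0}_{t_0-H+1}|+\delta^u|u^{t_0}_{t_0-H+1}|.$$
Because $\mu\ge2H$, any $|v_{t+1}|\le V$ is admissible for $t_0\le t<t_0+H$. The round ends, and the next one starts, at the first $t$ with
$$\delta^y|y^t_{t_0+1}|+\delta^u|u^t_{t_0+1}|\ge(1+\varepsilon)V. \tag{11}$$
We shall force (11) within $H$ steps while discarding at most a fraction $\nu2^{-kK/4}$ of $\mathcal X$. Each round then multiplies $V$ by at least $1+\varepsilon$.

Within a round, measure all signals in units of $V$. Until (11) occurs, we have $|y_j|\le2$ and $|u_j|\le16$ for all $j>t_0-H$. Therefore
$$|f_t^X|\le2\gamma(1+\beta)+16\beta\le1/4 .$$
Below, minima and maxima are taken over the surviving $X$. We may choose as $y_{t+1}$ any point of
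$$I_t=\big[u_t-\min f^X_t-1,\ \ u_t-\max f_t^X+1\big]\ \supset\ [u_t-\tfrac34,\,u_t+\tfrac34]. \tag{12}$$

A round consists of *trials*, each with a tolerance $x\in[\varepsilon,1/8]$. At every step of a trial we first test whether
$$\min f^X_t-x<u_t<\max f^X_t+x. \tag{13}$$
If (13) fails, an endpoint of $I_t$ has modulus at least $1+x$. We output that endpoint and call the trial *interrupted*. If (13) holds, then $|u_t|\le3/8$, so any $y_{t+1}\in[-3/8,3/8]$ is allowed.

*Step 3: an uninterrupted trial.* Such a trial has four stages.

(a) *Rest.* Output zero for $10W(\nu+1)$ steps. After the first $10W$ of them, $f^X=-\beta P_Xu$, and (13) gives
$$|u_t|\le x+\beta|u_{t-6W}^{t-1}|. \tag{14}$$
Iterating over blocks of length $10W$ gives $|u_t|\le x/(1-\beta)+16\beta^\nu\le2x$ on the last block. Relabel time so that this block is $[-10W,0)$.

(b) *Pattern.* Output $y_{jL+i}=S_{ji}/4$ on $[0,W)$ and zero on $[W,6W)$.

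For $-6W\le t\le3W$ we have $(Q_Xy)_t=0$, so $z_t^X=u_t$. Inequality (14) therefore persists up to time $3W$, and $|z^X_t|\le2x$ on this interval. Since the delays of $P_X$ lie in $(5W,6W]$,
$$|f^X_t-\gamma(Q_Xy)_t|\le2\beta x\le x/2,\qquad 0\le t\le8W. \tag{15}$$

Put $\kappa=\gamma\eta/4$. By (6), $\gamma(Q_Xy)_{4W+i}=\kappa h^X_i$ for $0\le i<L$. By (13) and (15), there is a vector $h\in[0,1]^L$, vanishing at the inactive positions, with $|u_{4W+i}-\kappa h_i|\le2x$. Thus
$$|z^X_{4W+i}-\kappa(h_i-h^X_i)|\le2x,\qquad 0\le i<L. \tag{16}$$
The vector $h$ is known by time $5W$. Take $\tau$ and $\sigma$ from Proposition 2, and discard the indices $X$ that violate (5). This is the only point of a trial at which indices are discarded.

(c) *Extreme outputs.* For $6W\le t+1<7W$, output the upper endpoint of $I_t$ if $\sigma=1$ and the lower endpoint if $\sigma=-1$.

At these times $Q_X$ reads outputs in $[2W-1,4W)$, which are zero. So $|f_t^X|\le x/2$ by (15), and $|u_t|\le3x/2$ by (13). Hence
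$$\sigma y_j\ge1-2x,\qquad 6W\le j<7W. \tag{17}$$

(d) *Forced control.* Output zero from time $7W$ through time $T+1$, where $T=10W+\tau$. We have
$$(Q_Xy)_T=\sum_jq^X_j\,y_{6W+\tau+jL},\qquad (P_Xz^X)_T=\sum_im_i^X\,z^X_{4W+\tau+i}.$$
Apply (17) to the first sum, and (16) and (5) to the second. For every surviving $X$,
$$\sigma f^X_T\ge\gamma(1-2x)+\frac{\beta\kappa}{24}-2\beta x\ge\gamma+48\varepsilon-x,$$
because $\beta\kappa/24=48\varepsilon$ by the choice of $\eta$. Now (13) at time $T$ gives $|u_T|\ge\gamma+48\varepsilon-2x$, that is,
$$\delta^u|u_T|\ge\delta^u\gamma+6\varepsilon-x/4. \tag{18}$$

*Step 4: every round ends.* Run trials with the tolerances $x=\varepsilon,2\varepsilon,4\varepsilon,\dots$ not exceeding $1/8$, stopping as soon as (11) occurs. There are at most $\nu$ trials, each of length at most $10W(\nu+3)$. By (9) they fit into $H$ steps. Suppose that (11) never occurs. There are three cases.

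- The first trial is uninterrupted. By (17) and (18), the left-hand side of (11) reaches $\delta^y(1-2\varepsilon)+\delta^u\gamma+6\varepsilon-\varepsilon/4\ge1+\varepsilon$.
- The first uninterrupted trial has tolerance $x>\varepsilon$. The preceding trial produced $|y|\ge1+x/2$. Since $\delta^y\ge1/2$, the left-hand side reaches $\delta^y(1+x/2)+\delta^u\gamma+6\varepsilon-x/4\ge1+\varepsilon$.
- All trials are interrupted. The last one produced $|y|\ge17/16$, and $17\delta^y/16\ge1+\varepsilon$.

Each case is a contradiction. This proves the claim made in Step 2.

*Step 5: counting.* After $R=\lfloor2^{kK/4}/(2\nu)\rfloor$ rounds, at least half of $\mathcal X$ survives and $V\ge(1+\varepsilon)^R$. By (12), the next output can be chosen with modulus at least $3V/4$.

Take any surviving plant, define $v$ by (10), and continue $v$ by zero. This plant and this admissible disturbance reproduce the constructed trajectory under the given feedback. Therefore
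$$\ln\Gamma\ge R\ln(1+\varepsilon)-1 .$$
Since $\varepsilon\ge2^{-k}$, $\nu\le k+1$ and $K\ge9k$, we obtain $\ln\ln\Gamma\ge ckK\ge ck^2/\eta^2$. This is (8). ∎

*Remark 1.* For fixed $\beta$ and fixed $\varepsilon\le c\beta$, the peak exceeds $\exp(n^d)$ for every $d$ once $n$ is large. For $\beta=1/2$ and $\varepsilon=n^{-c}$, it is doubly exponential in a power of $n$. The constants have not been optimized: the proof needs $\varepsilon/\beta$ below about $5\cdot10^{-8}$ and a very large order.

*Remark 2.* Randomization does not help if $v$ may depend causally on the inputs and outputs. Run the construction on each realization of a randomized feedback. Half of $\mathcal X$ always survives, so some fixed $X$ survives with probability at least $1/2$. For that plant, define $v$ by (10) while $X$ survives and by zero afterwards. The peak then reaches the bound (8) with probability at least $1/2$.

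## 5. Sharpness of the lower bound

The obstacle to an upper bound is that the constraint $\|G^\xi\|\le g$ is not convex. We relax it by the conditioning method of Barak, Raghavendra and Steurer [14], in the information-theoretic form of Brandão and Harrow [15].

Fix $g\in(0,5]$ and $\rho\in(0,1)$, and put
$$D=n\lceil\log_2(24/\rho)\rceil,\qquad r=\lceil1600(\beta/\rho)^2\ln(2D)\rceil .$$
Let $\pi$ be a joint distribution of random polynomials
$$B_1,\dots,B_r\in\{1\pm\beta\lambda^i:0\le i<n\},\qquad F\in\{\pm g\lambda^i:0\le i<D\}.$$
A *word* $\omega$ of length $j$, $0\le j<r$, is a value of $(B_1,\dots,B_j)$. Its probability is $\pi(\omega)$ and its indicator is $1_\omega$.

For a polytope $Z\subset\Xi$, let $\Lambda(Z)$ consist of all tuples $(\pi,(x_\omega))$ such that, for each word $\omega$ of length $j$, the vector $x_\omega=(\tilde a_\omega,b_\omega)$ satisfies
$$x_\omega\in\pi(\omega)Z,\qquad b_\omega=\mathbb E[1_\omega B_{j+1}],\qquad \big\|\tilde a_\omega-\mathbb E[1_\omega B_{j+1}F]\big\|\le\pi(\omega)\rho/4 .$$
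The set $\Lambda(Z)$ is a polytope that shrinks with $Z$. It lies in a space of dimension at most $4D(2n)^r$, inside the $\ell_1$ ball of radius $1+4r$.

**Proposition 3.** *Let A1 hold.*

1. *If $Z$ contains $\xi$ with $\|G^\xi\|\le g$, then $\Lambda(Z)$ is nonempty.*
2. *Every point of $\Lambda(Z)$ has a word $\omega$ with $\pi(\omega)\ge(2n)^{-r}$ such that $\hat\xi=x_\omega/\pi(\omega)\in Z$ satisfies $\|G^{\hat\xi}\|\le g+\rho$.*

*Proof.* 1) Let $G'$ be the part of $G^\xi=\tilde a\sum_{i\ge0}(1-b)^i$ of degree below $D$. Then $\|G^\xi-G'\|\le4\cdot2^{-D/n}\le\rho/6$, so $\|\tilde a-bG'\|\le\rho/4$. Take $B_1,\dots,B_r,F$ independent with $\mathbb EB_j=b$ and $\mathbb EF=G'$, and put $x_\omega=\pi(\omega)\xi$.

2) By the chain rule for mutual information,
$$\sum_{j=0}^{r-1}I(F;B_{j+1}\mid B_1,\dots,B_j)\le\ln(2D).$$
Choose $j$ whose term is at most $\ln(2D)/r$. For a word of length $j$, let $I_\omega$ be the mutual information of $F$ and $B_{j+1}$ given $\omega$. By Markov's inequality, the words with $I_\omega\le2\ln(2D)/r$ have total probability at least $1/2$. One of them has $\pi(\omega)\ge(2n)^{-r}$. For this word, Pinsker's inequality gives
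$$\big\|\mathbb E[B_{j+1}F\mid\omega]-\mathbb E[B_{j+1}\mid\omega]\,\mathbb E[F\mid\omega]\big\|\le\beta g\sqrt{2I_\omega}\le\rho/4 .$$
So the components $(\tilde a,b)$ of $\hat\xi$ satisfy $\|\tilde a-b\,\mathbb E[F\mid\omega]\|\le\rho/2$. The claim follows from $\|1/b\|\le2$ and $\|\mathbb E[F\mid\omega]\|\le g$. ∎

**Theorem 2.** *Let A1–A3 hold. There is an absolute constant $C$ such that:*

1. *$\Gamma\le\exp\exp\big(C(1+\beta^2/\varepsilon^2)\ln n\,\ln(n/\varepsilon)\big)$.*
2. *If $\varepsilon\ge720\beta$, then $\Gamma\le n^{C/\varepsilon^5}$.*
3. *The bound $\Gamma\le n^{C/\varepsilon^5}$ also holds if (4) is strengthened to $\delta^y+\delta^uG_u\le1-\varepsilon$, where $G_u=\max_{\Xi}\|G^\xi\|$.*

*Proof.* As in [1], the controller uses polyhedral estimates with a dead zone.

*The controller.* Put $\rho=\varepsilon/36$. A *hypothesis* is a pair of positive multiples $d^u\le2$ and $g\le5$ of $\rho$ such that
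$$d^y:=1-\varepsilon/2-d^ug\ge0 .$$
There are at most $C\varepsilon^{-2}$ hypotheses. For statement 3, keep only those with $g\ge G_u$.

Round $\delta^u$ and $\|G^\xi\|$ up to positive multiples of $\rho$, using $G_u$ in place of $\|G^\xi\|$ for statement 3. This increases their product by at most $6\rho$. So it gives a *correct* hypothesis, meaning one with $d^u\ge\delta^u$, $d^y\ge\delta^y$ and $g\ge\|G^\xi\|$.

Given a hypothesis and a polytope $Z\subset\Xi$, define the *selection set* as

- $\Lambda(Z)$ for statement 1;
- $\{\xi\in Z:\|\tilde a\|\le(1+\beta)g\}$ for statement 2;
- $Z$ for statement 3.

This set is nonempty if $Z$ contains a model with $\|G^\xi\|\le g$. Each of its points yields an estimate $\hat\xi\in Z$ with $\|G^{\hat\xi}\|\le g+\rho$. For statement 1 this is Proposition 3. For statement 2 it follows from $g(1+\beta)/(1-\beta)\le g+20\beta$.

The controller tries the hypotheses in turn, starting each with $Z=\Xi$ and abandoning it when the selection set is empty. It selects the point of least $\ell_p$ norm, where $p=1+1/\ln d$ and $d$ is the ambient dimension. It computes $u_t$ from $\hat\xi^T\varphi_t=0$.

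Put $\bar v=1+d^yp^y_{t+1}+d^up^u_{t+1}$. An *update* occurs when
$$|y_{t+1}|>\bar v+\rho(p^y_{t+1}+p^u_{t+1}). \tag{19}$$
The constraint $|y_{t+1}-\xi^T\varphi_t|\le\bar v$ is then added to $Z$, and a new point is selected. Under a correct hypothesis the true $\xi$ stays in $Z$, so the list of hypotheses is never exhausted.

*Number of updates.* Since $\mu\ge n$, the entries of $\varphi_t$ are bounded by $p^y_{t+1}+p^u_{t+1}$. By (19), every $\xi'$ that remains in $Z$ satisfies $\|\xi'-\hat\xi\|\ge\rho$.

Let $z,z'$ be successive selected points under one hypothesis. For statements 2 and 3 we have $\|z'-z\|\ge\rho$. For statement 1, write $x'_\omega=\pi'(\omega)\xi'$, where $\omega$ is the word that defined $\hat\xi$. Then
$$(2n)^{-r}\rho\le\pi(\omega)\|\xi'-\hat\xi\|\le\|x'_\omega-x_\omega\|+4|\pi'(\omega)-\pi(\omega)|\le4\|z'-z\|.$$

We use the potential of the $p$-norm algorithms [16]. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [17]. The selection sets are convex and nested, and $\|\cdot\|\le e\|\cdot\|_p$. Hence
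$$\|z'\|_p^2-\|z\|_p^2\ge(p-1)\|z'-z\|_p^2\ge\frac{\|z'-z\|^2}{e^2\ln d}.$$
Sum over the updates and then over the hypotheses. The total number $N_*$ of updates satisfies $N_*\le C\varepsilon^{-4}\ln n$ for statements 2 and 3. For statement 1 it satisfies $N_*\le C\varepsilon^{-4}r^2(2n)^{2r}\ln d$.

*Growth between updates.* Let one estimate be used at the times $t_0,\dots,t_1$, and put
$$s=\max(1,|y_0^{t_0}|,|u_0^{t_0-1}|),\qquad Y=|y_0^{t_1}|,\qquad U=|u_0^{t_1}|.$$
The signals before $t_0$ contribute at most $4s$ to the equation $\hat\xi^T\varphi_t=0$. Since $\|1/\hat b\|\le2$, it follows that $U\le(g+\rho)Y+8s$.

The outputs $y_{t_0+1},\dots,y_{t_1}$ cause no update, and $d^y+\rho+(d^u+\rho)(g+\rho)\le1-\varepsilon/4$. Therefore
$$Y\le(1-\varepsilon/4)Y+25s .$$
Thus $Y$ and $U$ are at most $Cs/\varepsilon$. By (2) and (3), so is $|y_{t_1+1}|$. Consequently $\Gamma\le(C/\varepsilon)^{N_*+1}$, which gives all three statements. ∎

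*Remark 3.* In the range of Theorem 1, statement 1 matches (8) up to the absolute constant. Hence $\ln\ln\Gamma$ has the exact order $(\beta/\varepsilon)^2\ln^2n$ there.

*Remark 4.* Statement 3 concerns the region in the first statement of [1, Theorem 2], and Theorem 1 concerns the region in the second. Statement 3 includes the plants with $\delta^u=0$, which are those produced by the change of parameters in [1]. That change preserves $J$, but it turns a problem with a superexponential minimax peak into one with a polynomial minimax peak.

## 6. Optimal estimation

The optimal estimation problem of [1] is to compute the minimum $J_t$ of $J(\hat\theta)$ over all $\hat\theta$ that satisfy (4), have $\hat\xi\in\Xi$ and nonnegative gains, and are compatible through (2) and (3) with the data up to time $t$. No further bounds on the gains are imposed here. This value is also the natural quantity for model verification.

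The *exponential time hypothesis* (ETH) [18] implies that 3-SAT with $N$ variables cannot be decided in time $2^{o(N)}$. The reduction below follows the idea of Aaronson, Impagliazzo and Moshkovitz [19] of encoding a formula by two independent strategies of size $2^{O(\sqrt N)}$.

**Theorem 3.** *Let the data be $u_0=0$, $y_1=1$, $u_1=8$, $y_2=3$. Let the input be a polytope $\Xi$ satisfying A1 with $\beta=1/2$, given by rational inequalities of total bit length $\ell$. Under ETH, no algorithm with running time $\ell^{o(\log\ell)}$ distinguishes $J_2\le2$ from $J_2\ge2.16$.*

*Proof.* Take a formula with three literals per clause, and arrange its $k^2$ variables in a matrix $X\in\mathbb F_2^{k\times k}$.

For $s,t\in\mathbb F_2^k$, consider probability vectors $P_s,Q_t$ on $\mathbb F_2^k$ such that
$$\sum_\alpha P_s(\alpha)(-1)^{\alpha\cdot t}=\sum_{\alpha'}Q_t(\alpha')(-1)^{s\cdot\alpha'}=:f(s,t).$$
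Give the variable $X_{ij}$ the value $(1-f(e_i,e_j))/2$, where the $e_i$ are the unit vectors, and give its negation the complementary value. Require the values in each clause to sum to at least $1$.

Let $m=4^k$. Number the pairs $(s,\alpha)$ by $i$ and the pairs $(t,\alpha')$ by $j$, both from $1$ to $m$. Put $p_i=2^{-k}P_s(\alpha)$ and $q_j=2^{-k}Q_t(\alpha')$. Let $(r_{ij})$ be any probability vector supported where $\alpha\cdot t=s\cdot\alpha'$. Define
$$P=\sum p_i\lambda^{im},\qquad Q=\sum q_j\lambda^j,\qquad R=\sum r_{ij}\lambda^{im+j},$$
$$b=1+P/2,\qquad \tilde a=Q+R/2 .$$
These linear conditions define a polytope $\Xi$ that satisfies A1 and has $\ell=2^{O(k)}$. It is nonempty, because the distributions of $s^TX$ and $Xt$ for uniform $X$ are feasible. On $\Xi$,
$$G^\xi=Q+\frac{R-PQ}{2b},\qquad 1+\tfrac13\|R-PQ\|\le\|G^\xi\|\le3, \tag{20}$$
since the second term of $G^\xi$ contains only degrees above $m$.

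*Satisfiable formula.* Let $X$ satisfy the formula. Take point masses $P_s$ at $s^TX$ and $Q_t$ at $Xt$, and let $R=PQ$. Then $\|G^\xi\|=1$.

*Unsatisfiable formula.* At each point of $\Xi$ some variable has its value in $[1/3,2/3]$, since otherwise rounding would satisfy all clauses. So $1-f^2\ge8/9$ somewhere. For independent samples $\alpha_1,\alpha_2$ from $Q_t$,
$$1-f(s,t)^2=2\Pr[s\cdot\alpha_1\ne s\cdot\alpha_2]\le2\Pr[\alpha_1\ne\alpha_2]=2\,\mathbb E_{s'}\big(1-f(s',t)^2\big).$$
The same inequality holds in the second argument. Hence $\mathbb E_{s,t}(1-f^2)\ge2/9$. Pairing $r_{ij}-p_iq_j$ with the signs $(-1)^{\alpha\cdot t+s\cdot\alpha'}$ gives
$$\|R-PQ\|\ge1-\mathbb E_{s,t}f^2\ge2/9 .$$
By (20), $\|G^\xi\|\ge29/27$ throughout $\Xi$.

*The value of $J_2$.* On $\Xi$ we have $a_1=0$ and $b_1=1$. So compatibility with the data means
$$\delta^w\ge1,\qquad \delta^w+\delta^y+8\delta^u\ge5 .$$
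In the satisfiable case, the gains $(\delta^w,\delta^y,\delta^u)=(1,0,1/2)$ give $J=2$.

In the unsatisfiable case, take any feasible $\theta$ and put $g=\|G^\xi\|$. Then $J=\delta^w+\delta^yJ+\delta^ugJ\ge1$. If $gJ>8$, then $J>8/3$. Otherwise put $\vartheta=gJ/8\le1$. Then
$$J\ge(1-\vartheta)\delta^w+\vartheta(\delta^w+\delta^y+8\delta^u)\ge1+gJ/2,$$
so $J\ge54/25=2.16$.

An algorithm as in the statement would therefore decide satisfiability in time $2^{o(k^2)}$, contrary to ETH. ∎

*Remark 5.* The proof shows that it is hard to distinguish $\min_\Xi\|G^\xi\|\le1$ from $\min_\Xi\|G^\xi\|\ge29/27$. Under A1, Proposition 3 solves this problem by a linear program of size $\ell^{O(\log\ell)}$. So for this problem the time bound is tight.

## 7. Conclusion

The results of [1] on the full region (1) cannot be supplemented by a general overshoot bound of the form $\exp(\mathrm{poly}(n))$, whatever feedback is used. For $\Xi_{n,\beta}$ with large $n$, memory at least $n$ and $n^{-c}\le\varepsilon\le c\beta$, the double logarithm of the minimax peak has the exact order $(\beta/\varepsilon)^2\ln^2n$. At a fixed margin, a peak polynomial in $n$ is recovered on the smaller region of [1], or when the margin is a sufficiently large multiple of the numerator uncertainty. Under ETH, the original estimation problem also has no polynomial-time approximation scheme. The exact critical ratio $\varepsilon/\beta$, and the case of memory much shorter than the plant order, remain open.

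## References

[1] V. F. Sokolov, "Adaptive optimal $\ell_\infty$-induced robust stabilization of minimum phase SISO plant under bounded disturbance and coprime factor perturbations," arXiv:2207.14028, 2022.

[2] M. Khammash and J. B. Pearson, "Performance robustness of discrete-time systems with structured uncertainty," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[3] V. F. Sokolov, "Adaptive $\ell_1$ robust control for SISO system," *Systems Control Lett.*, vol. 42, 2001.

[4] V. F. Sokolov, "Suboptimal robust stabilization of an unknown autoregressive object with uncertainty and offset external perturbation," *Avtomat. i Telemekh.*, no. 6, pp. 26–48, 2023.

[5] A. Megretski and A. Rantzer, "Lower and upper bounds for optimal $\ell_2$ gain nonlinear robust control of first order linear system," Report 41, Institut Mittag-Leffler, 2002/2003.

[6] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

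[7] D. Ho, H. Le, J. Doyle and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *AISTATS*, 2021.

[8] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *COLT*, 2021.

[9] X. Chen, U. Ghai, E. Hazan and A. Megretski, "Robust online control with model misspecification," arXiv:2107.07732, 2021.

[10] S. J. Cusumano and K. Poolla, "Adaptive control of uncertain systems: A new approach," *American Control Conference*, 1988.

[11] M. A. Dahleh, T. Theodosopoulos and J. N. Tsitsiklis, "The sample complexity of worst-case identification of FIR linear systems," *Systems Control Lett.*, vol. 20, 1993.

[12] A. Giannopoulos and M. Hartzoulaki, "Random spaces generated by vertices of the cube," *Discrete Comput. Geom.*, vol. 28, 2002.

[13] A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani, "Dense quantum coding and quantum finite automata," *J. ACM*, vol. 49, 2002.

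[14] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *FOCS*, 2011.

[15] F. G. S. L. Brandão and A. W. Harrow, "Quantum de Finetti theorems under local measurements with applications," *STOC*, 2013.

[16] A. J. Grove, N. Littlestone and D. Schuurmans, "General convergence results for linear discriminant updates," *Machine Learning*, vol. 43, 2001.

[17] K. Ball, E. A. Carlen and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

[18] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. System Sci.*, vol. 62, 2001.

[19] S. Aaronson, R. Impagliazzo and D. Moshkovitz, "AM with multiple Merlins," *CCC*, 2014.
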